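\documentclass[twocolumn,amsmath,amssymb,nobibnotes,prl]{revtex4}

\begin{document}

\title{Unequal Firing Rates of Identical Pulse-Coupled Oscillators\\
with Delayed Excitatory Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In Mirollo-Strogatz networks with delayed excitatory coupling, two
interchangeable oscillators can exchange their firing order. We ask
whether the exchanges can accumulate into different firing rates. We
prove that the rates differ by at most a factor of 2, which is the
best constant for periodic solutions of general networks. Rates can
differ even under all-to-all coupling. For every concave rise function
of the model, some all-to-all network has a periodic solution with two
rates. For sufficiently leaky integrate-and-fire oscillators, any
finite set of rational relative rates in $[1,3/2]$ occurs in a robust
periodic solution of some all-to-all network. These solutions always
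have spikes in transit. Finally, for $N=95,98,101,\ldots$ all-to-all
coupled oscillators and an open set of very leaky parameters, rates in
the ratio $39:34$ arise from an open set of initial phases with no
spike in transit.
\end{abstract}

\maketitle

Pulse-coupled oscillators are a standard model of fireflies, pacemaker
cells and neurons. Mirollo and Strogatz \cite{MS} showed that
instantaneous excitation synchronizes an all-to-all network. A
transmission delay brings clusters \cite{Ernst}, unstable attractors
\cite{TWG,AT} and continuous families of periodic solutions
\cite{LLE}. Even without synchrony, one expects identical units in
identical positions to share their mean frequency. For smooth phase
oscillators with global coupling this is a theorem, because their
cyclic order cannot change \cite{AS,GJS}. Such networks therefore have
no weak chimeras, that is, no states in which some oscillators share a
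frequency and others do not \cite{AB}.

Delayed pulses can change the order. Wu and Chen \cite{WC} divided the
plane of delay and coupling strength into two regions. In the first,
interchangeable oscillators keep their firing order. In the second,
they found a solution in which the order changes, although every
oscillator still fires four times per period. Kielblock, Kirst and
Timme \cite{KKT} analyzed the breakdown of order in a class of
symmetric pulse-coupled systems and found a pair of oscillators with
different frequencies. As we check below, two oscillators cannot do
this in the excitatory model of \cite{WC}. Chimeras have also been
observed in two-population pulse-coupled networks \cite{BOP}, and in
globally coupled phase oscillators equipped with internal delayed
feedback \cite{YPR}. To our knowledge, it has not been asked whether,
in the model of \cite{WC}, an oscillator can keep lapping an
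interchangeable one.

In this Letter, we show that it can. We first find the largest
possible discrepancy of rates in a general network. We then construct
periodic solutions with unequal rates in all-to-all networks. Lastly,
we show that such a state can arise from initial phases alone.

We consider $N$ oscillators with phases $\phi_i\in[0,1]$ and
potentials $f(\phi_i)$. The rise function $f\in C^2[0,1]$ satisfies
$f'>0$, $f''<0$, $f(0)=0$ and $f(1)=1$. Phases grow at unit speed. An
oscillator whose potential reaches 1 fires and is reset to 0. A spike
of $i$ arrives after the delay $\tau$ and raises the potential of $j$
by $\varepsilon_{ij}\geq0$. Simultaneous spikes add, and any excess
over the threshold is lost. As in \cite{WC}, we assume
\begin{equation*}
\varepsilon_{ii}=0,\qquad \sum_j\varepsilon_{ji}=\varepsilon,\qquad
0<\tau,\varepsilon<1 .
\end{equation*}
Oscillators $i$ and $j$ are {\it interchangeable} if
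$\varepsilon_{ij}=\varepsilon_{ji}$ and
$\varepsilon_{ki}=\varepsilon_{kj}$ for all $k\neq i,j$. Under
{\it all-to-all} coupling, $\varepsilon_{ij}=\varepsilon/(N-1)$ for
$i\neq j$, every pair is interchangeable.

A state consists of the phases and the spikes in transit \cite{AT}. A
solution starts {\it from rest} if no spike is in transit at $t=0$,
which is the convention of \cite{WC}. A {\it periodic solution} is
understood to be defined for all real times. Let $n_i(J)$ be the
number of firings of $i$ in a time interval $J$, and let
$\nu_i=\lim_{t\to\infty}n_i((0,t])/t$ be its rate, when the limit
exists. Property 1 of \cite{WC} says that interchangeable oscillators
started from rest keep their order if $f(\tau)+\varepsilon<1$, so that
their rates agree. All our examples lie in the other region,
$f(\tau)+\varepsilon>1$.

We begin with a bound that holds in both regions. Let $i$ and $j$ be
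interchangeable, and let $s<s'$ be successive firing times of $i$.
Suppose that in $(s,s']$ oscillator $j$ does not fire and no spike of
$j$ arrives. Just after $s$, the potential of $j$ is at least that of
$i$. Afterwards $j$ receives every input that $i$ receives. The free
evolution and the jumps both preserve the order of potentials, so $j$
reaches the threshold by time $s'$, a contradiction. Thus every
interspike interval of $i$ contains a firing of $j$ or the arrival of
a spike of $j$. Counting these intervals gives the first part of

{\it Theorem 1:} Interchangeable oscillators satisfy
\begin{equation*}
n_i(J)\leq n_j(J)+n_j(J-\tau)+1
\end{equation*}
for every interval $J$. Hence $\nu_i\leq2\nu_j$ whenever the rates
exist. The constant 2 is optimal over all networks and rise functions:
for each $n\geq1$, some network has a periodic solution in which an
interchangeable pair has $\nu_i/\nu_j=(2n+1)/(n+1)$.

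For $N=2$ the rates cannot differ at all. An interspike interval
without input has length 1, whereas the spikes of the partner are at
most 1 apart. So, after a transient, every interspike interval of
either oscillator contains an arrival from the other.

To prove optimality, and again later, we prescribe the firing times
first and fit the network to them, in the spirit of \cite{MT}. We use
the leaky integrate-and-fire function
\begin{equation}
f(\phi)=I(1-e^{-\gamma\phi}),\quad \gamma=\ln\frac{I}{I-1},\quad I>1.
\label{LIF}
\end{equation}
Measure time in units of $1/\gamma$, so that the delay is
$T=\gamma\tau$, and put $z_i=1-f(\phi_i)/I$. Then $z_i$ decays like
$e^{-t}$, and a spike of $j$ lowers it by the {\it size}
$\varepsilon_{ji}/I$. The oscillator fires when
$z_i\leq\zeta:=1-1/I$ and is reset to $z_i=1$. The conditions
$\tau<1$ and $\varepsilon<1$ mean that $\zeta<e^{-T}$ and that the
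total size of the incoming connections is less than $1-\zeta$. We may
therefore work with threshold 0, and at the end choose $\zeta$ below
all the positive values of $z$ that occur.

Fix $n$ and let $T$ be large. Connect $i$ and $j$ in both directions
with size $w=e^{-T}/2$. Put
\begin{equation*}
\ell_k=10^{-k},\qquad b_1=0,\qquad b_{k+1}=b_k+T+\ell_{k+1},
\end{equation*}
and choose a period $P\in b_{n+1}+T/2+[0,1]$ with $P/T$ rational. In
each period, $j$ is to fire at $b_k$ and $i$ at $b_k-\ell_k$, for
$1\leq k\leq n+1$. In addition, $i$ is to fire at $b_k+2\ell_{k+1}$
for $k\leq n$. We supply the following common pulses to $i$ and $j$.
At each firing time of $i$, the pulse has the size that brings $z_i$
exactly to 0. At $b_k$ with $k\leq n$, it has size
$e^{-\ell_k}-e^{-T}$. At $b_{n+1}$, it brings $z_j$ exactly to 0.

Let us follow one period. Just after $b_k$, $k\leq n$, we have $z_j=1$
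and $z_i=e^{-T}$. The pulse at $b_k+2\ell_{k+1}$ is thus $O(e^{-T})$
and fires only $i$. Next, $j$ receives a spike of $i$ at
$b_k+T-\ell_k$, and $i$ receives a spike of $j$ at $b_k+T$. All other
mutual spikes arrive at most $T/2+O(1)$ after the receiver's reset, so
their relative effect is $O(e^{-T/2})$. Hence at time
$b_k+T=b_{k+1}-\ell_{k+1}$, leaving out the common pulse,
\begin{equation*}
e^Tz_i\to e^{\ell_k/5}-\tfrac12,\qquad
e^Tz_j\to1-\tfrac12e^{-\ell_k}
\end{equation*}
as $T\to\infty$. Since $\ell_k\leq0.1$, the first limit is positive
and smaller than the second. So the common pulse again fires only $i$,
and the pulse at $b_{k+1}$ then fires only $j$. At time $P-\ell_1$ we
have $z_i/z_j\to e^{-\ell_{n+1}}<1$ and $z_j=O(e^{-T/2})$. Only $i$
fires there, and the pulse at $P$ restores $z_j=1$, $z_i=e^{-T}$.

It remains to generate the common pulses within the model. They form
$n+1$ short bursts per period. The largest total size of a burst is
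$c=e^{-\ell_n}+o(1)$, so $c+w<1$. Lay the pulses of each burst end to
end in $[0,c]$, and cut $[0,c]$ at all their endpoints. For each piece
take a source oscillator, connected to $i$ and $j$ with size equal to
the length of the piece. It is to fire a time $T$ before each pulse
that covers the piece, so its interspike intervals lie in $[T/3,P]$.
Place it in its own directed ring of $R\geq2$ oscillators, with $RT/P$
an integer and connections of size $c+w$. Since $e^{-T/3}<c$, each
member of the ring repeats the spike train of its predecessor. Every
oscillator now has total incoming size $c+w$, and choosing $\zeta$
small completes the proof of Theorem 1.

We now turn to all-to-all coupling, where no such sources are
available. Each oscillator receives the delayed spikes of the whole
population except its own. It therefore behaves like a unit with a
common drive and a delayed {\it inhibitory} loop. Such loops are known
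to support coexisting spike patterns \cite{Foss,MaWu}, and bistability
caused by internal feedback is the mechanism of \cite{YPR}. Here the
coexisting patterns must also add up to the drive that sustains them.

As an example, take $N=5$ and the function (\ref{LIF}) with $I=1.05$,
the value simulated in \cite{WC}. Let $\varepsilon=0.424$ and
$\tau=5\ln(20/11)/\ln21\approx0.982$, and divide time into ticks of
length $\tau/5$. In one tick a potential $x$ becomes $0.55x+0.4725$,
and each spike adds $0.106$. Let two fast oscillators fire in turn,
each at every second tick. Let three slow ones fire in turn, each at
every third tick. Then two spikes are emitted at every tick. A fast
oscillator misses its own spike at the first tick after its reset, and
a slow one at the second. The potentials before and after the
arrivals, rounded to four decimals, are
\begin{center}
\begin{tabular}{c|cc}
tick & fast & slow\\ \hline
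1 & $0.4725\to0.5785$ & $0.4725\to0.6845$\\
2 & $0.7907\to1.0027$ & $0.8490\to0.9550$\\
3 & & $0.9977\to1.2097$
\end{tabular}
\end{center}
So this is a periodic solution with rates in the ratio $3:2$. Because
of the leak, a spike missed late costs more than one missed early.

Before generalizing the example, we fix some notation. A solution of
an all-to-all network with rise function (\ref{LIF}) is called
{\it robust} if its firing times, measured in units of $\tau$, move by
a uniformly small amount under every sufficiently small change of $I$,
$\tau$, $\varepsilon$, the initial phases and the arrival times of the
spikes initially in transit. Such changes may separate simultaneous
spikes. They leave the ratios of rates exactly as they were.

Let $\tau$ consist of $K$ ticks, let $\lambda=e^{-T/K}$, and let $1/Y$
be the size of a spike. A {\it schedule} specifies the set $S_t$ of
oscillators that are to fire at each tick $t$, with bounded interspike
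intervals. Oscillator $i$ then receives
$c_i(t)=|S_{t-K}\setminus\{i\}|$ spikes at tick $t$. If $r$ is its
last firing tick before $t$, we call $t-r$ its {\it age} and set
\begin{eqnarray*}
y_i^+(t)&=&Y\lambda^{t-r}-\sum_{r<s\leq t}c_i(s)\lambda^{t-s},\\
y_i^-(t)&=&y_i^+(t)-c_i(r)\lambda^{t-r}.
\end{eqnarray*}

{\it Lemma:} Let $0<\lambda<1$ and $Y>N$. Consider a schedule that is
either periodic, or begins with $K$ ticks in which each oscillator
fires exactly once. Suppose that, whenever $i$ has fired before $t$,
\begin{equation}
i\in S_t\Rightarrow y_i^+(t)<0,\qquad
i\notin S_t\Rightarrow y_i^-(t)>0. \label{cond}
\end{equation}
Then, for every $I$ close enough to 1, the schedule is realized by a
robust solution with $\tau,\varepsilon<1$. In the second case the
solution starts from rest.

In fact, the variable $y_i=Yz_i$ is reset to $Y$, drops by 1 with each
spike, and has threshold $\zeta Y$. Only finitely many different
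inequalities occur in (\ref{cond}), so they hold with a common margin
$2\mu$, where $0<2\mu<Y-N$. Take $\zeta<\lambda^K$ and
$\zeta Y<\min(1,\lambda\mu)$, which gives $\tau,\varepsilon<1$. Start
halfway between two ticks, in the state given by the schedule. In the
second case, start half a tick before the first firing, with phases
that make each oscillator fire freely at its first scheduled tick.
These free firings all precede the first arrival.

Let $\eta>0$ be small, and let the perturbation be sufficiently small
in terms of $\eta$. We claim that the firings up to time $t+\eta$ are
the scheduled ones, each within $\eta$ of its tick. We also claim that
$y_i(t+\eta)>\mu$, except for oscillators still awaiting their free
firing. Assume this for $t-1$. No spike arrives in
$(t-1+\eta,t-\eta)$, so $y_i$ stays above $\lambda\mu>\zeta Y$ there.
Exactly $c_i(t)$ spikes arrive in the window $[t-\eta,t+\eta]$.
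Without a new reset, $y_i(t+\eta)$ would lie between $y_i^-(t)$ and
$y_i^+(t)$, up to an error less than $\mu$. The two bounds allow for
any number of the spikes of tick $r$ having arrived after the last
reset. So if $i\notin S_t$, then $y_i$ stays above $\mu$. If
$i\in S_t$, then $i$ fires within the window and ends it with
$y_i\geq Y\lambda^{2\eta}-N>\mu$, hence it fires only once. This
proves the claim. With no perturbation we may take $\eta=0$, and the
Lemma follows.

{\it Theorem 2:} Let $n_1<\cdots<n_k$, $k\geq2$, be positive integers
with $n_k\leq\frac32n_1$. For every $I$ close enough to 1, some
all-to-all network with rise function (\ref{LIF}) has a robust
periodic solution with exactly $k$ rates, in the proportion
$n_1:\cdots:n_k$.

To see this, let $P=2n_k$ and $K=P-1$. Since $2n_l\leq P\leq3n_l$, we
can write $P$ as a sum of $n_l$ terms equal to 2 or 3. Use these terms
as the interspike intervals of a $P$-periodic spike train, and give
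each of its $P$ translates to one oscillator. Doing so for every $l$
yields $N=kP$ oscillators, with $|S_t|=m:=\sum_ln_l$ for all $t$.
Since $S_{t-K}=S_{t+1}$,
\begin{equation*}
c_i(t)=\begin{cases}m-1,& i\in S_{t+1},\\ m,& i\notin S_{t+1}.\end{cases}
\end{equation*}
Take $\lambda=1/(4N)$ and $Y\lambda^2=m-\frac12$. At age 1 we have
$y_i^-\geq Y\lambda-2m>0$. At age 2, an oscillator scheduled to fire
receives $m$ spikes, so $y_i^+\leq-\frac12$. One scheduled to wait
receives $m-1$, so $y_i^-\geq\frac12-m\lambda-m\lambda^2>0$. At age 3
we have $y_i^+\leq m\lambda-m<0$. The Lemma now gives Theorem 2.

The same argument applies with $K=5$ to any positive numbers of copies
of the fast pair and of the slow triple in our example. Thus, for $I$
close enough to 1, the ratio $3:2$ occurs robustly for $N=5$ and for
every $N\geq7$.

A strong leak is convenient, but any strict concavity is enough for
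unequal rates to exist.

{\it Theorem 3:} For every rise function $f$, there are $N$, $\tau$
and $\varepsilon$ for which the all-to-all network has a periodic
solution with two different rates. A sufficiently small perturbation
of the phases between firings changes none of its firing times.

For bookkeeping, extend $f$ to an unbounded, increasing, strictly
concave function on $[0,\infty)$. In a time $t>0$ without input, a
potential $x$ gains
\begin{equation*}
D_t(x)=f(f^{-1}(x)+t)-x .
\end{equation*}
This gain is strictly decreasing in $x$, and $D_t(0)=f(t)$. Since
$f'(0)>1$, there is an odd $Q\geq3$ with $(Q+2)f^{-1}(1/Q)<1$. Take
$g$ slightly below $f^{-1}(1/Q)$, and define $h>0$ by
\begin{equation}
f(g)+D_h(x_*)=\frac1Q,\qquad x_*=f(g)+\frac{Q-2}{Q}. \label{tune}
\end{equation}
As $g$ increases to $f^{-1}(1/Q)$, $h$ tends to 0. So we may assume
$h<g$ and $(Q+2)(g+h)<1$. Put $L=(5Q-1)/2$ and $K=(Q+2)L$. Then
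\begin{equation}
K\equiv-1\ (\mathrm{mod}\ Q),\quad K\equiv L\ (\mathrm{mod}\ 2L),\quad
Q\nmid L. \label{arith}
\end{equation}

This time the ticks are unevenly spaced. The gap preceding tick $n$ is
$g$ if $n\equiv2-Q$ modulo $L$, is $h$ if $n\equiv0$ modulo $L$, and
is a small number $\sigma<h$ otherwise. Any $K$ consecutive gaps have
the same sum, which we take as $\tau$. It is less than 1 for small
$\sigma$. Let $\varepsilon=1-f(\sigma)/2$.

The network has $Q$ groups of $a$ oscillators and two further
oscillators $p$ and $q$. Group $c$ is to fire at the ticks congruent
to $c$ modulo $Q$. Oscillator $p$ is to fire at the ticks congruent to
$0,Q,2Q,3Q,4Q$ modulo $2L=5Q-1$, and $q$ follows $L$ ticks later. The
two rates are then in the ratio $5Q:(5Q-1)$. The number of spikes per
tick lies between $a$ and $a+2$ and is $L$-periodic.

Consider an oscillator reset at tick $r$. Every oscillator fires in
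any $Q$ consecutive ticks, so it receives at least $N-1$ spikes by
tick $r+Q$. Unless it has fired earlier, its potential then reaches at
least $f(\sigma)+\varepsilon>1$. It remains to show that it fires
earlier exactly when the schedule says so. We obtain this from
finitely many strict inequalities at $\sigma=0$, $\varepsilon=1$, with
$a$ large and fixed. They persist for small $\sigma>0$.

As $a\to\infty$, the input at each tick tends to $1/Q$. The oscillator
is therefore below threshold just before tick $r+Q$ if, in this limit,
its gains in the $Q$ gaps after $r$ total less than $1/Q$. These gaps
include both a $g$ and an $h$ only if $r=n-Q$ or $r=n-Q+1$ for a
multiple $n$ of $L$. There are three cases.

\noindent{\bf Case 1}: At most one of the gaps is nonzero.

The gain is at most $f(g)<1/Q$.

\noindent{\bf Case 2}: $r=n-Q$.

The gain is $D_g(1/Q)+D_h(x')$ for some $x'>x_*$. By (\ref{tune}),
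this is less than $1/Q$.

\noindent{\bf Case 3}: $r=n-Q+1$.

Suppose $2L$ divides $n$; otherwise exchange $p$ and $q$. By
(\ref{arith}), the oscillators reset at $r$ are $p$ and one group.
This group fired at tick $n-K$, and $p$ did not. So a member of the
group misses one spike at tick $n$ and none at the $Q-2$ ticks between
$r$ and $n$. Oscillator $p$ misses none at $n$ and at most one at
those $Q-2$ ticks. Let $w=1/(N-1)$, let $m$ be the number of spikes
emitted at $n-K$, and let $x$ be the potential of the group just after
tick $n-1$. Just after tick $n$, the group has potential
\begin{equation*}
U=x+D_h(x)+(m-1)w,
\end{equation*}
and $p$ has potential at least
\begin{equation*}
V=x+D_h(x-w)+(m-1)w>U .
\end{equation*}
Neither number depends on $n$. As $a\to\infty$, both tend to
$x_*+D_h(x_*)+1/Q$. This limit is strictly increasing in $h$ and
equals 1 at the value (\ref{tune}). For large $a$, a change of $h$ by
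$o(1)$ therefore gives $U+V=2$, so that $U<1<V$. The change does not
affect Cases 1 and 2 or the bound on $\tau$. Just before tick $n$ both
potentials are near $1-1/Q$, and the gap after $n$ is $\sigma$. So $p$
fires at tick $n$ and the group waits until $n+1$, as scheduled.

Every firing in this solution is caused by spikes that lift a
potential from strictly below to strictly above the threshold. A small
error in a phase is thus erased at the next firing, and Theorem 3 is
proved.

The solutions above always have spikes in transit, so it is not yet
clear that unequal rates can arise from rest. The difficulty is that
each oscillator fires at most once during the first delay, whereas the
patterns need more spikes than that, in precise numbers. We overcome
it by using the first spikes to steer the network through the second
delay.

{\it Theorem 4:} Let $N=3a+2$ with $a\geq31$. For the all-to-all
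network with rise function (\ref{LIF}), there are a nonempty open set
of parameters $(I,\tau,\varepsilon)$ and a nonempty open set of
initial phases for which the solution from rest has two oscillators of
rate $39/(6\tau)$ and $N-2$ oscillators of rate $34/(6\tau)$.

We apply the Lemma with
\begin{equation*}
K=88,\qquad\lambda=\frac{31}{16a}\leq\frac1{16},\qquad
Y\lambda^{12}=a+\frac{\lambda^3}2 .
\end{equation*}
Divide the oscillators into three groups $A$, $B$, $C$ of size $a$ and
two further oscillators $p$, $q$. Single out $u\in A$ and $v,v'\in B$.
Let $\pi$ be a permutation that exchanges $p$ and $q$ and maps
$A\to C\to B\to A$. Table~\ref{tab} gives the schedule for
$-87\leq t\leq264$. It satisfies
\begin{equation}
S_{t+88}=\pi S_t\qquad(t\geq52) \label{shift}
\end{equation}
within that range, and we use (\ref{shift}) to continue it.

\begin{table}
\caption{\label{tab}The schedule of Theorem 4. The signs $+$ and $-$
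add and remove oscillators. Blank entries and unlisted ticks are
empty. The entries $\circ$ and $\bullet$ partition $A-u$: the set
$\circ$ has $a-29\geq2$ members, and each of the fourteen sets
$\bullet$ has two.}
\begin{ruledtabular}
\begin{tabular}{lcccc}
$t$ & $S_{t-88}$ & $S_t$ & $S_{t+88}$ & $S_{t+176}$\\ \hline
1      & $\circ$   & $A+v$   &       &       \\
5      & $\bullet$ & $B-v$   & $A+q$ & $C+p$ \\
11     & $\bullet$ & $C+p$   & $B+p$ & $A+q$ \\
13     & $\bullet$ & $q$     &       &       \\
17$^*$ & $\bullet$ & $A+v$   & $C+q$ & $B+p$ \\
21     & $\bullet$ & $B-v$   & $A$   & $C$   \\
25     & $\bullet$ & $C+p$   & $B+p$ & $A+q$ \\
31     & $v$       & $A+q$   & $C+q$ & $B+p$ \\
36     & $\bullet$ & $B$     & $A$   & $C$   \\
39     & $\bullet$ & $C+p$   & $B+p$ & $A+q$ \\
45     & $u$       & $A-u+q$ & $C+q$ & $B+p$ \\
48     & $\bullet$ & $u$     &       &       \\
51$^*$ & $\bullet$ & $B$     & $A+p$ & $C+q$ \\
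57$^*$ & $\bullet$ & $C+p$   & $B+q$ & $A+p$ \\
63$^*$ & $\bullet$ & $A+q$   & $C+p$ & $B+q$ \\
68     & $\bullet$ & $B$     & $A$   & $C$   \\
71     & $\bullet$ & $C+p$   & $B+q$ & $A+p$ \\
78     & $B-v-v'$  & $A+q$   & $C+p$ & $B+q$ \\
80     & $v'$      &         &       &       \\
81     & $p$       &         &       &       \\
83$^*$ & $C$       & $B+p$   & $A+q$ & $C+p$ \\
88     & $q$       & $C$     & $B$   & $A$   \\
\end{tabular}
\end{ruledtabular}
\end{table}

At a tick with $c_i(t)=0$, the inequality $y_i^-(t)>0$ is inherited
from the previous tick, or follows from $Y>N$ at age 1. Suppose now
that $c:=c_i(t)\geq1$. No tick carries more than $a+1$ spikes, and
whenever two consecutive ticks carry spikes, the first carries only
one. Since $(a+1)\lambda\leq2$, the earlier spikes contribute
\begin{equation*}
M:=\sum_{s<t}c_i(s)\lambda^{t-s}
\leq\lambda+\frac{(a+1)\lambda^2}{1-\lambda}<4\lambda\leq\frac14 .
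\end{equation*}
Call $t$ {\it quiet} if no spike arrives at $t-1$, $t-2$ or $t-3$, and
at most one arrives at $t-4$. The same estimate then gives
$M<\lambda^3/4$. We say that $i$ fires if $y_i^+<0$ and waits if
$y_i^->0$. The outcome depends on the age as follows.

\noindent{\bf Case 1}: Age at most 11.

Since $Y\lambda^{11}>16a$, the oscillator waits.

\noindent{\bf Case 2}: Age 12.

It fires if $c=a+1$, or if $c=a$ and it received a spike at $t-3$. It
waits if $c\leq a-1$, or if $c=a$ and $t$ is quiet.

\noindent{\bf Case 3}: Age 13.

Since $31/16<Y\lambda^{13}<2$, it fires if $c\geq2$ and waits if
$c=1$.

\noindent{\bf Case 4}: Age at least 14.

Since $Y\lambda^{14}<1$, it fires.

We check Table~\ref{tab} against these cases. The spikes arriving at
any entry were emitted by the entry to its left. For $1\leq t\leq82$,
the oscillators that fire are those of age at least 14 that receive a
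spike, with two additions: $v'$ at $t=5$ and $q$ at $t=13$ receive two
spikes at age 13. The only spike at $t=31$ is that of $v$, and the
only one at $t=45$ is that of $u$. These two oscillators therefore
wait until $t=36$ and $t=48$, respectively. The only other arrival at
age 13 is the single spike that reaches $B$ at $t=81$. No oscillator
of age 12 receives more than two spikes in this range.

For $t\geq83$, call a tick {\it regular} if, modulo 88, it is a row of
the table other than 1, 13, 48, 80 and 81. Three successive steps
between regular ticks take at least 14 ticks. Two steps take at most
11 ticks, except those ending in a starred row, which take 12. So at
each regular tick, the oscillators last reset three regular ticks
earlier fire by Case 4. The only irregular arrivals are at $t=89$, 101
and 136. They meet ages of at most 11, 13 and 12, respectively, and
the last two are single spikes. They fire no oscillator.

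At a starred tick $t\geq83$, the oscillators of age 12 are one group
and one companion, $p$ or $q$. At $t=83$ and $t=139$, the arriving
spikes come from that group alone. Its members receive $a-1$ spikes
and wait. The companion $p$ receives $a$ spikes, three ticks after a
spike of $v'$ or $u$, and fires. Every other starred tick $t\geq83$ of
the table is quiet, and its spikes come from that group and one
outsider. The outsider is $v$ at $t=105$, and afterwards the other of
$p$ and $q$. So the members receive $a$ spikes and wait, while the
companion receives $a+1$ and fires.

This verifies (\ref{cond}) up to $t=264$. The test at tick $t$
involves only $S_{t-92},\ldots,S_t$. By (\ref{shift}), its validity at
any $t\geq144$ implies its validity at $t+88$, so (\ref{cond}) holds
throughout. The last column contains 17 firings of groups and 13
firings of $p$ or $q$. Since $\pi$ cycles the groups and exchanges $p$
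and $q$, in six delays each group fires 34 times and each of $p$, $q$
fires 39 times. The Lemma makes the solution robust, which proves
Theorem 4.

A period-$d$ solution in the sense of \cite{WC} has the same number
$d$ of firings per period for every oscillator. Theorem 4 shows that
an open set of initial phases can fail to approach any such solution.
Its parameters are extreme, with $1-1/I<16^{-88}$, because they were
chosen to make the verification possible by hand.

In summary, the exchanges of firing order found in \cite{WC} can
accumulate forever. The rates of interchangeable oscillators can
differ by factors arbitrarily close to 2, but not by more. For every
rise function, unequal rates occur in some all-to-all network, and for
very leaky oscillators they arise robustly from rest. For all-to-all
coupling, our results place the largest possible ratio between $3/2$
and $2$. Its exact value remains open, as does the question of whether
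unequal rates arise from rest at moderate parameters such as $I=1.05$.

\begin{thebibliography}{99}
\bibitem{MS} R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math.
{\bf 50}, 1645 (1990).
\bibitem{Ernst} U. Ernst, K. Pawelzik, and T. Geisel, Phys. Rev. Lett.
{\bf 74}, 1570 (1995).
\bibitem{TWG} M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett.
{\bf 89}, 154105 (2002).
\bibitem{AT} P. Ashwin and M. Timme, Nonlinearity {\bf 18}, 2035
(2005).
\bibitem{LLE} P. Li, W. Lin, and K. Efstathiou, arXiv:1701.07626.
\bibitem{AS} P. Ashwin and J. W. Swift, J. Nonlinear Sci. {\bf 2}, 69
(1992).
\bibitem{GJS} M. Golubitsky, K. Josi\'c, and E. Shea-Brown, J.
Nonlinear Sci. {\bf 16}, 201 (2006).
\bibitem{AB} P. Ashwin and O. Burylko, Chaos {\bf 25}, 013106 (2015).
\bibitem{WC} W. Wu and T. Chen, arXiv:0810.4798.
\bibitem{KKT} H. Kielblock, C. Kirst, and M. Timme, Chaos {\bf 21},
025113 (2011).
\bibitem{BOP} M. I. Bolotov, G. V. Osipov, and A. Pikovsky,
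arXiv:1512.02811.
\bibitem{YPR} A. Yeldesbay, A. Pikovsky, and M. Rosenblum, Phys. Rev.
Lett. {\bf 112}, 144103 (2014).
\bibitem{MT} R.-M. Memmesheimer and M. Timme, Phys. Rev. Lett.
{\bf 97}, 188101 (2006).
\bibitem{Foss} J. Foss, A. Longtin, B. Mensour, and J. Milton, Phys.
Rev. Lett. {\bf 76}, 708 (1996).
\bibitem{MaWu} J. Ma and J. Wu, Neural Comput. {\bf 19}, 2124 (2007).
\end{thebibliography}

\end{document}
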